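\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mk}{\leftrightarrow}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{On the Exact Solution of the Double-Sided Information Bottleneck When One Rate Is High}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the double-sided information bottleneck, two encoders separately compress correlated memoryless sources $X^n$ and $Y^n$, and the goal is to maximize the mutual information between their outputs. The optimal value is also the error exponent of testing against independence when both terminals are rate-limited. Han gave a single-letter lower bound in 1987. We prove a matching converse for every finite source of full support, whenever the rate for $Y$ is close enough to $H(Y)$. The rate for $X$ may be any positive number, apart from the endpoints of linear pieces of the ordinary bottleneck curve. If $X$ is binary, there are no exceptional rates, and a binary representation of each letter is optimal at every blocklength. For the doubly symmetric binary source this gives a two-sided Mrs.\ Gerber's Lemma. The proof removes one letter at a time and uses hypercontractivity to show that the other letters cannot coordinate the encoders better than time-sharing does.
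\end{abstract}

\section{Introduction}
\label{sec: introduction}

For a pair $(X,Y)$ on finite alphabets, the information bottleneck (IB) curve \cite{tishby, ww} is
\[
F(R) = \max \big\{ I(U;Y) : U \mk X \mk Y, \ I(U;X) \leq R \big\}.
\]
It is concave, and it is useful for two reasons: processing blocks of i.i.d.\ letters does not improve it, and the alphabet of $U$ can be bounded \cite{ww}. Benger, Asoodeh and Chen \cite{benger} showed that $|\cX|+1$ symbols can be needed on a linear piece of $F$. Tang and Chen \cite{tangchen} recently proved, by a curvature argument, that two symbols suffice for a binary source.

Much less is known when the target is compressed too. For i.i.d.\ copies $(X^n,Y^n)$ of $(X,Y)$, let
\[
F_n(R_1,R_2) = \frac1n \sup \big\{ I(U;V) : U \mk X^n \mk Y^n \mk V, \ I(U;X^n) \leq nR_1, \ I(V;Y^n) \leq nR_2 \big\},
\]
and let $F_\infty = \sup_n F_n$. Pichler, Piantanida and Matz \cite{ppm} showed that $F_\infty$ answers three operational questions. It is the best type-II error exponent in testing against independence with two rate-limited terminals \cite{han}. It is the best rate of pattern recognition from compressed data \cite{wo}. It is also the largest mutual information per letter between two separately computed messages.

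Han \cite{han} showed that $F_1$ is achievable. With time-sharing this gives
\begin{equation}
\label{eq: han}
F_\infty \geq \overline{F},
\end{equation}
where $\overline F$ is the upper concave envelope of $F_1$. The converse is the difficult part. The standard outer bounds \cite{wo, ppm} keep only the short chains $U \mk X \mk Y$ and $X \mk Y \mk V$. The published conclusive cases that we know of are those where one side is uncompressed \cite{ac} and those governed by a common part of $X$ and $Y$ \cite{ppm}. The single-letter function $F_1$ is studied in \cite{dos, pichler}.

We prove equality in \eqref{eq: han} in a regime where both encoders are lossy and the correlation is arbitrary:

\begin{itemize}[leftmargin=*]
    \item For every finite source of full support, $F_\infty(R_1,R_2) = \overline F(R_1,R_2)$ once $R_2$ is close enough to $H(Y)$. The only possible exceptions are the rates $R_1$ at which a linear piece of $F$ ends (Theorem \ref{thm: main}).
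    \item For binary $X$ there are no exceptions, and a binary $U$ is optimal without time-sharing. Thus, for sources of full support, the theorem of \cite{tangchen} survives when the target is compressed by a block code.
    \item For the doubly symmetric binary source, the value has a closed form that extends Mrs.\ Gerber's Lemma \cite{wz} (Corollary \ref{cor: mgl}).
\end{itemize}

The closest result in spirit is the recent proof that the Berger--Tung bound is tight when both distortions are small \cite{lowdist}. Here there is no per-letter distortion, and only one encoder has to be accurate. Two of our ingredients have precedents in that literature. Conditioning on an auxiliary variable that makes the sources independent is the idea behind the Wagner--Anantharam bound \cite{wa}. Constraining block codes by a measure of correlation that tensorizes goes back to Witsenhausen \cite{wits}, and was used for outer bounds by Kang and Ulukus \cite{ku}.

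Our proof is an induction on the blocklength. We take an optimal code and remove its first letter. The other letters act as correlated randomness, which the encoders might use to coordinate their errors. We show that the second encoder errs on the first letter with exponentially small probability. Such rare events are hard to predict from the first source. As a result, the encoders do at least as well by revealing the other letters of $X^n$ and using them as a time-sharing variable.

Section \ref{sec: setup} gives the notation and the results, and Section \ref{sec: preliminaries} contains three lemmas. Section \ref{sec: additivity} carries out the induction. Section \ref{sec: rates} passes from multipliers to rates, and Section \ref{sec: discussion} describes what remains open.

\section{Problem Setup and Main Results}
\label{sec: setup}

Logarithms are natural, all random variables take finitely many values, and $|\cdot|$ applied to a vector is the $\ell_1$ norm.

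\begin{itemize}
    \item We assume that $P_{XY}(x,y) > 0$ for all $x,y$. Let $\theta$ and $\Theta$ be the smallest and the largest value of $P_{XY}(x,y)/(P_X(x)P_Y(y))$.

    \item We assume that $|\cY| \geq 2$ and that the distributions $P_{X|Y=y}$ are distinct. This only excludes independent pairs, because merging letters with the same $P_{X|Y=y}$ changes no $F_n$.

    \item For $\lambda, \mu \geq 0$, let $L_0 = 0$ and
    \[
    L_n(\lambda,\mu) = \max_{U \mk X^n \mk Y^n \mk V} \ I(U;V) - \lambda I(U;X^n) - \mu I(V;Y^n).
    \]
    By the support lemma \cite{egk}, applied first to $U$ and then to $V$, the maximum is attained with $|\mathcal U| \leq |\cX|^n$ and $|\mathcal V| \leq |\cY|^n$.

    \item A representation $U \mk X \mk Y$ \emph{separates} if the distributions $P_{U|Y=y}$ are distinct. A number $\lambda_0 \geq 0$ is \emph{separating} if every maximizer of $I(U;Y) - \lambda_0 I(U;X)$ separates.

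    \item A \emph{linear piece} of $F$ is a maximal interval of positive length on which $F$ is affine. There are at most countably many of them.
\end{itemize}

\begin{theorem}
\label{thm: main}
Under these assumptions, the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
    \item Suppose that $R \in (0,H(X))$ is not an endpoint of a linear piece of $F$. Then there is $\varepsilon > 0$ such that
    \[
    F_\infty(R,R_2) = \overline F(R,R_2) \quad \text{for all } R_2 \geq H(Y) - \varepsilon.
    \]
    \item There is $\varepsilon > 0$ such that $F_\infty(R_1,R_2) = \overline F(R_1,R_2)$ whenever $R_1 \geq H(X) - \varepsilon$ and $R_2 \geq H(Y) - \varepsilon$.
    \item Let $|\cX| = 2$. For every $R \in (0,H(X))$ there is $\varepsilon > 0$ such that
    \[
    F_\infty(R_1,R_2) = F_1(R_1,R_2) \quad \text{whenever } |R_1 - R| \leq \varepsilon \text{ and } R_2 \geq H(Y) - \varepsilon.
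    \]
    This value is attained with $|\mathcal U| = 2$ and $|\mathcal V| = |\cY|$.
\end{enumerate}
\end{theorem}

Write $h$ for the binary entropy and $\alpha * \beta = \alpha(1-\beta) + (1-\alpha)\beta$.

\begin{corollary}
\label{cor: mgl}
Let $X$ be a uniform bit, and let $Y$ be its image under a binary symmetric channel with crossover probability $\tau \in (0,\frac12)$. For every $\alpha \in (0,\frac12)$ there is $\beta_0 > 0$ with the following property. For all $n$, all $\beta \in [0,\beta_0]$ and all $U \mk X^n \mk Y^n \mk V$,
\[
H(X^n|U) \geq n h(\alpha), \quad H(Y^n|V) \geq n h(\beta) \quad \Longrightarrow \quad I(U;V) \leq n\big(\log 2 - h(\alpha * \tau * \beta)\big).
\]
\end{corollary}

Both statements rest on an additivity theorem. It requires neither uniqueness nor nondegeneracy of the one-sided optimum.

\begin{theorem}
\label{thm: additivity}
If $\lambda_0$ is separating, then there is $\varepsilon > 0$ such that
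\[
L_n(\lambda,\mu) = n L_1(\lambda,\mu)
\]
for all $n$ and all $\lambda, \mu \geq 0$ with $|\lambda - \lambda_0| < \varepsilon$ and $\mu < \varepsilon$.
\end{theorem}

\section{Preliminaries}
\label{sec: preliminaries}

In this section $(A,B) = (X^m,Y^m)$ for an arbitrary $m \geq 0$. All constants depend on $P_{XY}$ only.

\begin{lemma}[Hypercontractivity \cite{ag}]
\label{lem: hyper}
There is $p \in (1,2)$ such that $\| \E[b(B)|A] \|_2 \leq \| b(B) \|_p$ for every function $b$.
\end{lemma}

The result of \cite{ag} covers all indecomposable pairs, and in particular those of full support. The next lemma is also standard.

\begin{lemma}[Strong data processing]
\label{lem: sdpi}
If $S \mk B \mk A$, then $I(S;A) \leq (1-\theta) I(S;B)$.
\end{lemma}

\begin{proof}
Since $P_{X|Y}(x|y) \geq \theta P_X(x)$, we can generate $X_i$ from a copy of $Y_i$ that is erased with probability $\theta$. Hence
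\begin{align*}
I(S;A) = \sum_i I(S,X^{i-1};X_i) &\leq \sum_i I(S,Y^{i-1};X_i) \\
&\leq (1-\theta) \sum_i I(S,Y^{i-1};Y_i) = (1-\theta) I(S;B). \qedhere
\end{align*}
\end{proof}

Let $\varphi(a,b) = a \log (a/b) - a + b$, so that $D(t\|\sigma) = \sum_y \varphi(t(y),\sigma(y))$. By Taylor's theorem,
\begin{equation}
\label{eq: phi}
\varphi(a,b) \geq \frac{(a-b)^2}{2\max\{a,b\}}.
\end{equation}

\begin{lemma}[Rare events]
\label{lem: rare}
Let $0 < \eta \leq e^{-4}$. Let $t$ and $\sigma$ be distributions on $\cY$, with $\sigma(w) \geq 1 - \eta$ for some letter $w$. Then, for constants $C, c > 0$:
\begin{enumerate}[label=\textup{(\roman*)}]
    \item $|t - \sigma|^2 \leq C \eta\, D(t\|\sigma)$ if $t(w) \geq 1 - \eta$;
    \item $|t - \sigma|^2 \leq C D(t\|\sigma) / \log(1/\eta)$ for every $t$;
    \item $\operatorname{Var}(\E[b(B)|A]) \leq C \eta^c\, \E \varphi(b(B), \bar b)$ if $0 \leq b \leq 1$ and $\bar b = \E b(B) \leq \eta$.
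\end{enumerate}
\end{lemma}

\begin{proof}
We have $|t - \sigma| \leq 2 \sum_{y \neq w} |t(y) - \sigma(y)|$, so (i) follows from \eqref{eq: phi}. For numbers $a \leq 1$ and $b \leq \eta$,
\begin{equation}
\label{eq: two ranges}
\varphi(a,b) \geq \frac{(a-b)^2}{2\sqrt\eta} \ \text{ if } a \leq \sqrt\eta, \qquad \varphi(a,b) \geq \frac a4 \log\frac1\eta \geq a \ \text{ if } a > \sqrt\eta.
\end{equation}
Applying this to each $y \neq w$ gives (ii).

For (iii), write $b - \bar b = b_1 + b_2$ with $b_1 = (b - \bar b)\one\{b > \sqrt\eta\}$, and put $\Phi = \E\varphi(b,\bar b)$. By \eqref{eq: two ranges}, $\E b_2^2 \leq 2\sqrt\eta\, \Phi$ and $\E b_1 \leq \Phi$. Also $0 \leq b_1 \leq 1$ and $\E b_1 \leq \eta$. Lemma \ref{lem: hyper} gives
\[
\|\E[b_1|A]\|_2^2 \leq (\E b_1)^{2/p} \leq \eta^{2/p-1} \Phi.
\]
The triangle inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm: additivity}}
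\label{sec: additivity}

Product codes give $L_n \geq L_{n-1} + L_1$. We prove the reverse inequality for every $n \geq 1$. Since $L_n$ is continuous, we may take $\mu > 0$. Note that $\lambda_0 < 1$, as otherwise a constant $U$ would be a maximizer at $\lambda_0$.

Throughout this section, $\lambda$ lies in a small fixed neighborhood of $\lambda_0$, and $\mu$ is sufficiently small. Constants $c, C > 0$ depend only on $P_{XY}$ and $\lambda_0$. A term $o(1)$ tends to zero as $\mu \to 0$, \emph{uniformly in $n$, in $\lambda$ and in the code}.

\subsection{Step 1: Removing One Letter}

Let $(U,V)$ attain $L_n(\lambda,\mu)$. Write $(X,Y)$ for the first letter, and put $A = (X_2,\dots,X_n)$ and $B = (Y_2,\dots,Y_n)$. The joint law is
\[
P(x,y)\, P(a,b)\, P(u|x,a)\, P(v|y,b).
\]
Define four random vectors in $\R^{\cY}$ by
\[
f(y) = \frac{P(y|U)}{P_Y(y)}, \qquad f'(y) = \frac{P(y|U,A)}{P_Y(y)}, \qquad s(y) = P(y|V), \qquad s'(y) = P(y|V,B).
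\]
The entries of $f$ and $f'$ lie in $[\theta,\Theta]$, and
\[
\E[f'|U] = f, \qquad \E[f'(y)|A] = 1, \qquad \E[s'|V] = s, \qquad \E[s'|B] = P_Y.
\]
Given $(A,Y)$, the variable $U$ is independent of $(V,B)$. By Bayes' rule,
\begin{equation}
\label{eq: bayes}
P(u|a,y) = P(u|a) f'(y), \qquad P(u,v|a,b) = P(u|a) P(v|b) \ip{f'}{s'}.
\end{equation}
Put $g = I(Y;A|U)$. Pinsker's inequality gives $\E|f' - f|^2 \leq Cg$.

Let $Z$ be generated from $(X,Y)$, independently of everything else, in such a way that $X \mk Z \mk Y$. Given $Z = z$, the letters $X$ and $Y$ are independent, so they serve as private randomness for the two encoders. Thus $U \mk A \mk B \mk V$ given $Z = z$, and
\[
I(U;V|Z) - \lambda I(U;A|Z) - \mu I(V;B|Z) \leq L_{n-1}.
\]
We have $I(U;X^n) = I(U;A) + I(U;X|A)$ and $I(U;A|Z) = I(U;A) + I(Z;A|U)$, and likewise for $V$. Therefore
\begin{equation}
\label{eq: peel}
\begin{split}
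L_n - L_{n-1} \leq {} & I(U;V) - I(U;V|Z) - \lambda\big(I(U;X|A) - I(Z;A|U)\big) \\
& - \mu\big(I(V;Y|B) - I(Z;B|V)\big).
\end{split}
\end{equation}
We use this inequality with $Z = Y$ in Step 2 and with a noisy version of $Y$ in Step 3.

\subsection{Step 2: Errors Are Exponentially Rare}

Given $A = a$, the variable $U$ is a representation of the single letter $X$. Its one-sided deficit is
\[
\Delta(a) = L_1(\lambda,0) - I(U;Y|A=a) + \lambda I(U;X|A=a) \geq 0.
\]
There is $c_1 > 0$ such that, for all $a$ and all $y \neq y'$,
\begin{equation}
\label{eq: separation}
\Delta(a) + \E\big[(f'(y) - f'(y'))^2 \,\big|\, A = a\big] \geq 2c_1.
\end{equation}
Indeed, the left side is the average of a continuous function of the posterior of $X$. Its infimum over all representations is therefore attained. At $\lambda = \lambda_0$ the infimum is positive, because $\lambda_0$ is separating. Changing $\lambda$ moves it by at most $2|\lambda - \lambda_0| H(X)$.

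Call $a$ \emph{bad} if $\Delta(a) \geq c_1$, and put
\[
k_1 = g + P(A \text{ is bad}).
\]
Take $Z = Y$ in \eqref{eq: peel}. Since $I(U;V) - I(U;V|Y) \leq I(U;Y) = I(U;Y|A) - g$, we get
\[
L_n - L_{n-1} \leq L_1(\lambda,0) - \E\Delta(A) - (1-\lambda) g - \mu I(V;Y).
\]
On the other hand, the choice $V = Y$ in the definition of $L_1$ shows that
\begin{equation}
\label{eq: lossless}
L_n - L_{n-1} \geq L_1(\lambda,\mu) \geq L_1(\lambda,0) - \mu H(Y).
\end{equation}
Hence
\begin{equation}
\label{eq: crude}
k_1 \leq C \mu H(Y|V).
\end{equation}

Let $\hat Y$ be a most likely value of $Y$ given $V$, and let $r = 1 - s(\hat Y)$. For a constant $c_0 > 0$ to be chosen, put
\[
\delta = e^{-c_0/\mu}, \qquad \xi = \E\big[r \one\{r \geq \delta\}\big].
\]

\begin{lemma}
\label{lem: errors}
If $c_0$ is small enough, then $\xi \leq o(1) k_1$ and $P(\hat Y \neq Y) \leq 2\delta$.
\end{lemma}

\begin{proof}
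Fix a symbol $v$ with $r \geq \delta$. Appending $Y$ to $V$ on the event $\{V = v\}$ cannot improve an optimal code. Thus
\[
I(U;Y|V=v) \leq \mu H(s) \leq \mu r \log \frac{e|\cY|}{r} \leq 2c_0 r.
\]
Let $y$ and $y'$ be the two most likely letters under $s$, so that $s(y) \geq s(y') \geq r/|\cY|$. Let $Q$ and $Q'$ be the laws of $U$ given $(v,y)$ and $(v,y')$. Pinsker's inequality gives $I(U;Y|V=v) \geq s(y')|Q - Q'|^2/4$, so
\begin{equation}
\label{eq: close}
|Q - Q'|^2 \leq 8|\cY| c_0.
\end{equation}

We now try to tell $Q$ from $Q'$ with the statistic $T(U) = \log (f(y)/f(y'))$, which satisfies $|T| \leq \log(\Theta/\theta)$. Put
\[
\rho(a) = \E\big[|f' - f| \,\big|\, A = a\big] + \one\{a \text{ is bad}\}, \qquad \text{so that} \quad \E\rho(A)^2 \leq Ck_1.
\]
Use \eqref{eq: bayes}, replace $f$ by $f'$ inside the logarithm, and then apply \eqref{eq: phi} and \eqref{eq: separation}. This gives
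\[
\E[T \,|\, A = a, Y = y] \geq \E\big[\varphi(f'(y),f'(y')) \,\big|\, A = a\big] - C\rho(a) \geq c_2 - C'\rho(a),
\]
where $c_2 = c_1/(2\Theta)$. The same bound holds for $-T$ given $A = a$ and $Y = y'$. Since $U$ and $V$ are independent given $(A,Y)$,
\[
\E_Q T - \E_{Q'} T \geq 2c_2 - C'\big(\E[\rho(A)|v,y] + \E[\rho(A)|v,y']\big).
\]
By \eqref{eq: close}, we can fix $c_0$ so that the left side is at most $c_2$. Then
\begin{equation}
\label{eq: forced}
\E[\rho(A)|v,y] + \E[\rho(A)|v,y'] \geq c.
\end{equation}

For each such $v$, set $\chi(v,y) = r/s(y)$ and $\chi(v,y') = r/s(y')$. Set $\chi = 0$ on all other pairs. Then $b(B) = \E[\chi(V,Y)|B]$ takes values in $[0,|\cY|]$ and has mean $2\xi$. Multiply \eqref{eq: forced} by $P(v) r$ and sum over $v$. The chain $A \mk B \mk (V,Y)$ and Lemma \ref{lem: hyper} give
\[
c\,\xi \leq \E[\rho(A) b(B)] \leq \|\rho(A)\|_2 \|b(B)\|_p \leq C k_1^{1/2} \xi^{1/p}.
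\]
Hence $\xi \leq C k_1^{\nu}$, where $\nu = p/(2p-2) > 1$. By \eqref{eq: crude}, $k_1 = o(1)$, and the first claim follows.

Let $\bar r = \E r = P(\hat Y \neq Y)$. Then $\bar r \leq \delta + \xi = o(1)$. By \eqref{eq: crude} and Fano's inequality,
\[
\xi \leq C\big(\bar r \log(e|\cY|/\bar r)\big)^{\nu} \leq \bar r/2.
\]
Therefore $\bar r \leq 2\delta$.
\end{proof}

Let $\sigma_w = P_{Y|\hat Y = w}$, and write $\sigma = \sigma_{\hat Y}$. By Lemma \ref{lem: errors}, $P(\hat Y = w) \geq c$ and $\sigma_w(w) \geq 1 - C\delta$ for every $w$. Put
\[
k_2 = I(Y;V,B|\hat Y) = \E D(s'\|\sigma) \geq \E D(s\|\sigma).
\]
Parts (ii) and (i) of Lemma \ref{lem: rare} give
\begin{equation}
\label{eq: stiff}
\E|s' - \sigma|^2 \leq o(1) k_2, \qquad \E\big[|s - \sigma|^2 \one\{r < \delta\}\big] \leq C\delta k_2.
\end{equation}

\subsection{Step 3: Comparison with Time-Sharing}

For $0 < \gamma < \theta$, define a chain $X \mk Z \mk Y$, with $Z$ taking values in $\cY$, by
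\[
P_{Z|X}(z|x) = \frac{P_{Y|X}(z|x) - \gamma P_Y(z)}{1-\gamma}, \qquad P_{Y|Z}(y|z) = (1-\gamma)\one\{y = z\} + \gamma P_Y(y).
\]
This preserves $P_{XY}$, and $P_Z = P_Y$. For $G(t) = \frac{t-\gamma}{1-\gamma}\log\frac{t-\gamma}{1-\gamma}$, we have
\[
I(Z;A|U) = \sum_y P_Y(y)\, \E\big[G(f'(y)) - G(f(y))\big].
\]
The same formula with $t \log t$ in place of $G$ gives $g$. Put $\kappa = \theta/((1-\gamma)(\theta-\gamma))$. Then $G''(t) \leq \kappa/t$ for $t \geq \theta$, so Jensen's inequality gives $I(Z;A|U) \leq \kappa g$. Since $\lambda_0 < 1$, we can fix $\gamma$ and the neighborhood of $\lambda_0$ so that
\begin{equation}
\label{eq: kappa}
\lambda\kappa \leq 1 - c.
\end{equation}

Next, Jensen's inequality, applied given $(U,V)$, shows that
\[
I(U;V) - I(U;V|Z) = \E\log\frac{P(Z|U)P(Z|V)}{P(Z)P(Z|U,V)} \leq \E\log\sum_z \frac{P(z|U)P(z|V)}{P(z)} = \E\log\ip{f}{s}.
\]
The last equality uses $U \mk Z \mk Y$ and $Z \mk Y \mk V$. So \eqref{eq: peel} gives
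\begin{equation}
\label{eq: upper}
L_n - L_{n-1} \leq \E\log\ip{f}{s} - \lambda I(U;X|A) + \lambda\kappa g - \mu I(V;Y|B) + \mu I(Z;B|V).
\end{equation}

Now use $A$ as a time-sharing variable. Given $A = a$, the pair $(X,Y)$ has law $P_{XY}$, and $U \mk X \mk Y \mk \hat Y$. The objective value of $(U,\hat Y)$ given $A = a$ is therefore at most $L_1(\lambda,\mu)$. If $a$ is bad, it is at most $L_1(\lambda,0) - c_1 \leq L_1(\lambda,\mu) - c_1/2$, by \eqref{eq: lossless}.

For each $a$ and $w$, the map $u \mapsto P(u|a)\ip{f'}{\sigma_w}$ is a probability distribution. Nonnegativity of relative entropy then gives $I(U;\hat Y|A) \geq \E\log\ip{f'}{\sigma}$. Hence
\begin{equation}
\label{eq: lower}
L_1 \geq \E\log\ip{f'}{\sigma} - \lambda I(U;X|A) - \mu I(\hat Y;Y|A) + \frac{c_1}{2} P(A \text{ is bad}).
\end{equation}
Subtracting \eqref{eq: lower} from \eqref{eq: upper}, we obtain
\begin{equation}
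\label{eq: master}
L_n - L_{n-1} - L_1 \leq \mu T_0 + T_1 + T_2 + \lambda\kappa g - \frac{c_1}{2} P(A \text{ is bad}),
\end{equation}
where
\[
T_0 = I(\hat Y;Y|A) - I(V;Y|B) + I(Z;B|V), \qquad T_1 = \E\log\frac{\ip{f}{s}}{\ip{f}{\sigma}}, \qquad T_2 = \E\log\frac{\ip{f}{\sigma}}{\ip{f'}{\sigma}}.
\]

\subsection{Step 4: The Rate Term}

The channel $P_{Z|Y}$ has positive entries. Bounding relative entropy by $\chi^2$ divergence and using \eqref{eq: stiff}, we get
\[
I(Z;B|V) \leq C\,\E|s' - s|^2 \leq 4C\,\E|s' - \sigma|^2 \leq o(1) k_2.
\]
Next,
\[
\sum_w \big(P(\hat Y = w|B) - P(\hat Y = w)\big)\sigma_w = \E[\sigma - s'|B].
\]
The matrix with rows $\sigma_w$ is within $C\delta$ of the identity. The same $\chi^2$ bound thus gives $I(\hat Y;B) \leq C\,\E|s' - \sigma|^2 \leq o(1)k_2$. Since $B$ is independent of $Y$,
\begin{equation}
\label{eq: dependence}
I(\hat Y;B|Y) = I(\hat Y;B) + I(Y;B|\hat Y) \leq (1 + o(1)) k_2.
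\end{equation}
Lemma \ref{lem: sdpi}, applied for each value of $Y$, yields
\[
I(\hat Y;Y|A) \leq I(\hat Y;Y) + I(\hat Y;A|Y) \leq I(\hat Y;Y) + (1 - \theta + o(1)) k_2.
\]
Finally, $I(V;Y|B) = I(V,B;Y) = I(\hat Y;Y) + k_2$. Therefore
\begin{equation}
\label{eq: T0}
T_0 \leq -(\theta - o(1)) k_2.
\end{equation}

\subsection{Step 5: The Information Terms}

\paragraph{The term $T_1$.} Let $\E_\otimes$ denote expectation under $P(a,b)P(u|a)P(v|b)$. This law has the true marginals of $(U,A)$ and $(V,B)$. We have $\E_\otimes\ip{f'}{s - \sigma} = 0$, because $\E[f'(y)|A] = 1$ and the entries of $s - \sigma$ sum to zero. By $\log t \leq t - 1$ and \eqref{eq: bayes},
\begin{align*}
T_1 &\leq \E_\otimes\left[\frac{\ip{f'}{s'}}{\ip{f}{\sigma}}\ip{f}{s - \sigma} - \ip{f'}{s - \sigma}\right] \\
&\leq C\,\E_\otimes\Big[|s - \sigma|\,\big(|f' - f| + |s' - \sigma|\big)\Big].
\end{align*}
On $\{r \geq \delta\}$ we have $|s - \sigma| \leq Cr$, so this event contributes at most $C\xi$. By \eqref{eq: stiff} and the Cauchy--Schwarz inequality, its complement contributes at most
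\[
C\sqrt{\delta k_2}\,\sqrt{g + k_2} \leq C\frac{\sqrt\delta}{\mu}(g + \mu k_2).
\]
Every fixed positive power of $\delta$ is $o(1)\mu$. With Lemma \ref{lem: errors}, we obtain
\begin{equation}
\label{eq: T1}
T_1 \leq o(1)(k_1 + \mu k_2).
\end{equation}

\paragraph{The term $T_2$.} For $y, w \in \cY$, put
\[
\pi_{yw}(A) = P(\hat Y = w \,|\, Y = y, A), \qquad J_{yw} = f'(y)\log\frac{\ip{f}{\sigma_w}}{\ip{f'}{\sigma_w}},
\]
and let $\bar\pi_{yw} = \E\pi_{yw}(A)$. Since $U$ and $\hat Y$ are independent given $(A,Y)$, \eqref{eq: bayes} gives
\begin{equation}
\label{eq: split}
T_2 = \sum_{y,w} P_Y(y)\,\bar\pi_{yw}\,\E J_{yw} + \sum_{y,w} P_Y(y)\,\E\big[(\pi_{yw}(A) - \bar\pi_{yw}) J_{yw}\big].
\end{equation}

Expand $J_{yw}$ as a function of $f'$ around $f$. The constant term vanishes. The linear term has mean zero, because $\E[f'|U] = f$. The Hessian is bounded on $[\theta,\Theta]^{\cY}$, so $|\E J_{yw}| \leq Cg$.

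The function $J_{yy} - f'(y)\log(f(y)/f'(y))$ also vanishes at $f' = f$. Its Hessian is bounded by $C\delta$, because $\sigma_y$ is within $C\delta$ of the point mass at $y$. Its mean is thus at most $C\delta g$ in absolute value. Moreover,
\[
\sum_y P_Y(y)\,\E\Big[f'(y)\log\frac{f(y)}{f'(y)}\Big] = -g, \qquad \big|\bar\pi_{yw} - \one\{w = y\}\big| \leq C\delta.
\]
So the first sum in \eqref{eq: split} is at most $-g + C\delta g$.

For the second sum, let $b_{yw}(B) = P(\hat Y = w \,|\, Y = y, B)$. Then $\pi_{yw}(A) = \E[b_{yw}(B)|A]$, and
\[
I(\hat Y;B|Y) = \sum_{y,w} P_Y(y)\,\E\varphi\big(b_{yw}(B), \bar\pi_{yw}\big).
\]
For $w \neq y$, Lemma \ref{lem: rare}(iii) and \eqref{eq: dependence} give $\operatorname{Var}\pi_{yw}(A) \leq C\delta^c k_2$. A bound of the same form follows for $w = y$, since $\sum_w \pi_{yw} = 1$. Also $\E J_{yw}^2 \leq C\,\E|f' - f|^2 \leq Cg$. So the second sum is at most $C\sqrt{\delta^c k_2\, g}$, and
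\begin{equation}
\label{eq: T2}
T_2 \leq -g + o(1)(g + \mu k_2).
\end{equation}

\paragraph{Conclusion.} Insert \eqref{eq: T0}, \eqref{eq: T1} and \eqref{eq: T2} into \eqref{eq: master}. By \eqref{eq: kappa},
\begin{align*}
L_n - L_{n-1} - L_1 &\leq -(1 - \lambda\kappa) g - \frac{c_1}{2} P(A \text{ is bad}) - \theta\mu k_2 + o(1)(k_1 + \mu k_2) \\
&\leq -(c - o(1))(k_1 + \mu k_2).
\end{align*}
The right side is nonpositive once $\mu$ is below a threshold that does not depend on $n$. This proves Theorem \ref{thm: additivity}. \hfill $\blacksquare$

\section{Proof of Theorem \ref{thm: main}}
\label{sec: rates}

Raising $R_1$ above $H(X)$ or $R_2$ above $H(Y)$ changes nothing, so we assume $R_1 \leq H(X)$ and $R_2 \leq H(Y)$.

\subsection{Step 1: Supporting Planes}

For $R_1, R_2 > 0$, the concave nondecreasing function $\overline F$ has a supergradient $(\lambda,\mu)$ with $\lambda, \mu \geq 0$. It satisfies
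\begin{equation}
\label{eq: dual}
\overline F(R_1,R_2) = L_1(\lambda,\mu) + \lambda R_1 + \mu R_2,
\end{equation}
and it minimizes the right side over $[0,\infty)^2$. Also $F_n(R_1,R_2) \leq L_n(\lambda,\mu)/n + \lambda R_1 + \mu R_2$. Hence $F_\infty = \overline F$ at $(R_1,R_2)$ whenever Theorem \ref{thm: additivity} applies to $(\lambda,\mu)$.

Let $(R_1,R_2) \to (R,H(Y))$, where $R > 0$. The supergradients stay bounded, and every limit point $(\lambda_0,\mu_0)$ is a supergradient at $(R,H(Y))$. Since $\overline F(\cdot,H(Y)) = F$, the number $\lambda_0$ is a supergradient of $F$ at $R$.

We claim that $\mu_0 = 0$. Let $U$ attain $F(R)$. Let $V_t$ equal $Y$ with probability $1 - t$ and an independent copy of $Y$ otherwise. By full support, $I(U;V_t) = F(R) - O(t)$ as $t \to 0$, whereas $H(Y|V_t)$ has order $t\log(1/t)$. The inequality
\[
I(U;V_t) \leq \overline F\big(R, H(Y) - H(Y|V_t)\big) \leq F(R) - \mu_0 H(Y|V_t)
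\]
then forces $\mu_0 = 0$.

It follows that $F_\infty = \overline F$ near $(R,H(Y))$, provided that every such limit $\lambda_0$ is separating.

\subsection{Step 2: Parts (a) and (b)}

For (a), it remains to treat the case where some supergradient $\lambda_0$ of $F$ at $R$ has a maximizer $U'$ that does not separate. Merging two letters of $Y$ gives $V'$ with $I(U';V') = I(U';Y)$ and $I(V';Y) < H(Y)$. Put $R' = I(U';X)$, so that $I(U';Y) = F(R')$.

If $R' \neq R$, then $F$ is affine between $R'$ and $R$. As $R$ is not an endpoint of a linear piece, $F$ remains affine up to some $R''$ on the other side of $R$. We time-share between $(U',V')$ and $(U'',Y)$, where $U''$ attains $F(R'')$. If $R' = R$, we use $(U',V')$ alone. Either way, $\overline F(R,H(Y) - \varepsilon) \geq F(R)$ for some $\varepsilon > 0$. The one-sided converse $F_\infty(R,R_2) \leq F(R)$ \cite{ww} now gives (a).

For (b), take $R = H(X)$. The argument for $\mu_0 = 0$, with the two sources exchanged, gives $\lambda_0 = 0$. A maximizer at $\lambda_0 = 0$ has $I(U;Y) = I(X;Y)$, so $X \mk U \mk Y$. Since the $P_{X|Y=y}$ are distinct, so are the $P_{U|Y=y}$. Thus $0$ is separating, and Step 1 gives (b).

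\subsection{Step 3: Binary Sources}

Let $\cX = \{0,1\}$ and $0 < R < H(X)$. It suffices to consider a sequence $(R_1,R_2) \to (R,H(Y))$ whose supergradients $(\lambda,\mu)$ converge to some $(\lambda_0,0)$. The rows $w_x = P_{Y|X=x}$ differ, so $I(U;Y) = I(X;Y)$ only if $U$ determines $X$. Hence $F(R) < I(X;Y)$ and $\lambda_0 > 0$.

\paragraph{The one-sided optimum.} Put $w_q = (1-q)w_0 + qw_1$. Take a line supporting the lower convex envelope of $H(w_q) - \lambda_0 h(q)$ at $q = P_X(1)$, and subtract it from that function. The result is a function $\psi \geq 0$ such that every $U$ satisfies
\[
I(U;Y) - \lambda_0 I(U;X) = L_1(\lambda_0,0) - \sum_u P_U(u)\psi(q_u), \qquad q_u = P(X = 1|U = u).
\]
The curvature identity of Tang and Chen \cite{tangchen} reads
\[
\psi''(q) = h''(q)\Big(1 - \lambda_0 - \sum_y \frac{w_0(y)w_1(y)}{w_q(y)}\Big).
\]
Under our assumptions the second factor is strictly concave, so $\psi''$ has at most two zeros. The zeros of $\psi$ lie in $(0,1)$, because $H(w_q)$ is smooth and $h$ has infinite slope at the endpoints. By Rolle's theorem, $\psi''$ vanishes at least twice strictly between any two zeros of $\psi$. So $\psi$ has at most two zeros, and if it has two, then $\psi'' > 0$ at both.

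A representation attaining $F(R)$ is a maximizer with $I(U;X) = R > 0$. Hence $\psi$ has exactly two zeros, one on each side of $P_X(1)$, and they are the posteriors of every maximizer. Since the numbers $P_{X|Y}(1|y)$ are distinct, every $U$ that depends on $X$ separates. So $\lambda_0$ is separating, and eventually $F_\infty = \overline F$ along our sequence.

Let $K_0$ be the binary channel $P_{U|X}$ with these two posteriors. Near $K_0$, the two posteriors are smooth coordinates for the channel. Hence the one-sided objective has a negative definite Hessian at $K_0$.

\paragraph{The two-sided optimum.} Consider the maximizers for $L_1(\lambda,\mu)$ with $|\mathcal U| = 2$ and $|\mathcal V| = |\cY|$. By compactness, after relabeling, $P_{U|X} \to K_0$. If $\mu > 0$, Lemma \ref{lem: errors} with $n = 1$ shows that, after relabeling, the off-diagonal entries of $P_{V|Y}$ lie in $[0,C\delta]$. If $\mu = 0$, then $I(U;Y|V) = 0$ and $U$ separates, so $V = Y$ up to labels. In that case put $\delta = 0$.

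All these maximizers thus lie in a convex set: a small ball around $K_0$ times a cube of side $C\delta$. The objective is strictly concave on this set. Indeed, it is the sum of a smooth function and the terms $-\mu P_Y(y)\, t\log t$, one for each off-diagonal entry $t = P_{V|Y}(v|y)$. The smooth function has a bounded Hessian, whose $P_{U|X}$ block is uniformly negative definite. For $\mu > 0$, each remaining term has second derivative at most $-c\mu/\delta$, which tends to $-\infty$.

So the maximizer $(U,V)$ is unique up to labels. By the envelope theorem, $L_1$ has gradient $-(I(U;X), I(V;Y))$ at $(\lambda,\mu)$, with a one-sided derivative if $\mu = 0$. Since $(\lambda,\mu)$ minimizes the right side of \eqref{eq: dual}, we get $I(U;X) = R_1$ and $I(V;Y) \leq R_2$, with equality if $\mu > 0$. Equality also holds if $\mu = 0$, because then $V = Y$. By \eqref{eq: dual}, $I(U;V) = \overline F(R_1,R_2)$. This proves (c). \hfill $\blacksquare$

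\begin{proof}[Proof of Corollary \ref{cor: mgl}]
Apply (c) with $R_1 = \log 2 - h(\alpha)$ and $R_2 = \log 2 - h(\beta)$. Flipping both $X$ and $Y$ preserves the source, so the two zeros of $\psi$ are symmetric about $\frac12$. Hence flipping all four variables preserves both the objective and the convex set above. By uniqueness, both optimal channels are symmetric. Their rates are $R_1$ and $R_2$, so their crossover probabilities are $\alpha$ and $\beta$.
\end{proof}

\section{Discussion and Conclusion}
\label{sec: discussion}

Han's single-letter bound solves the double-sided IB, and with it two-sided testing against independence, when one of the two rates is high. For a binary source and a finely compressed target, the optimal representation is still binary, even among block codes. The proof has three limitations.

\begin{itemize}[leftmargin=*]
    \item \emph{Size of the region.} The constant in \eqref{eq: separation} comes from compactness, and the error probability of the second encoder is exponentially small in $1/\mu$. The width $\varepsilon$ is therefore not explicit and may be very small. We make no claim about rate pairs at which both encoders are far from lossless.

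    \item \emph{Separation.} If an optimal $U$ does not distinguish two letters of $Y$, the second encoder can merge them for free, and part (a) reduces to the one-sided bound. The converse of Section \ref{sec: additivity} handles the opposite case. We leave open only the endpoints of linear pieces along which both kinds of optimum occur. An initial linear piece, as for the Hamming sources of \cite{benger}, is the natural example. The curvature identity of \cite{tangchen} excludes this situation for binary sources.

    \item \emph{Full support.} Positivity of $P_{XY}$ bounds the likelihood ratios and provides the intermediate variable $Z$. Sources with zero entries, such as erasure channels, are not covered.
\end{itemize}

A natural next question is whether Theorem \ref{thm: additivity} holds without separation, that is, whether $L_n(\lambda,\mu) = nL_1(\lambda,\mu)$ for all $\lambda$ once $\mu$ is small.

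\end{document}
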